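# Recovering the Population from a Half-Space: Identifying Selection Bias under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection hides part of a population, and hidden confounders distort what remains. We ask when a single dataset determines both the selection and the population behind it. We consider linear causal models whose graph, noise distributions and number of confounders are all unknown. For light tails we give an exact criterion: the part of the population inside a half-space determines the whole if and only if every representation of the selection score contains two independent sources that are unbounded above. For heavier-tailed sources, recovery survives unknown selection noise, including Gaussian and logistic noise. Under a support condition, the selection direction, the law of the selection noise and the fraction of the population lost are also identified. Uniqueness holds among all linear models and needs no genericity assumption. An explicit example shows that recovery can fail for exponential tails.

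## Introduction

Knowing that a sample is biased is rarely the end goal. We want to know what an unbiased sample would have shown, including in regions where no data were recorded.

Take a star catalog. A star is recorded only if it appears bright enough, which imposes a noisy linear threshold on its log-luminosity and log-distance. If the threshold is sharp and the two quantities are independent, their distributions can be recovered without a parametric model [Lynden-Bell 1971, Woodroofe 1985]. But they may share unmeasured causes. A trend in the catalog could then come from the threshold, from these causes, or from both.

Kaltenpoth and Vreeken [2023] posed the problem of identifying linear selection from one dataset. Their results cover noiseless selection in exponential families and noisy selection in the Gaussian family. Their nonparametric result uses symmetries to locate a noiseless boundary. To recover the population, it *assumes* that two members of the model class that agree on a half-space agree everywhere. That property is familiar from classes of analytic densities.

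We show that causal independence produces the same rigidity, even for densities that are not smooth and for distributions without a density. We contribute three results.

1. **An exact criterion for recovery.** We characterize the light-tailed linear models that are determined by their restriction to a half-space.
2. **Recovery under unknown noise.** We identify both the population and the selection mechanism for nonparametric selection noise, including for sources without moments.
3. **An obstruction at exponential tails.** We construct two different confounded populations with identical selected distributions.

We first define the model and state the results. We then give an estimator and discuss earlier work. The appendix contains the proofs.

## Preliminaries

### Notation

We observe $X\in\mathbb R^m$. A *linear mixture* is the law of $\sum_j A_jS_j$, where the $A_j\in\mathbb R^m$ are finitely many vectors and the *sources* $S_j$ are independent real random variables, possibly constant. We write $\mathcal L$ for the class of all linear mixtures. It contains every structural model

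$$X=BX+\Gamma U+N \tag{1}$$

in which $\mathrm{Id}-B$ is invertible and the confounders $U_k$ and noise terms $N_i$ are independent. Cycles are allowed.

A distribution is *light-tailed* if $\mathbb E\exp(\|X\|^{1+\delta})<\infty$ for some $\delta>0$.

### Selection Bias

A selection function $w:\mathbb R^m\to[0,1]$ turns the population $P$ into the observed law $Q(P,w)=wP/\int w\,dP$. In linear selection, $w(x)=\Pr(a^\top x+\epsilon>0)$, where $\|a\|=1$ and the threshold is absorbed into $\epsilon$.

We say that $\epsilon$ has *type* $\infty$ if it is bounded. It has type $r\in\{1,2\}$ if $\Pr(|\epsilon|>t)\le Ce^{-\kappa t^r}$ for some $C,\kappa>0$. Noiseless selection has type $\infty$, Gaussian noise has type 2, and logistic noise has type 1.

Our recovery results allow more general mechanisms. Let $\mathcal W_\infty(a)$ consist of all $w$ that equal 1 on some half-space $a^\top x>t_0$. For $r\in\{1,2\}$, let $\mathcal W_r(a)$ consist of all $w$ such that, for some $C,\kappa>0$,

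$$1-w(x)\le Ce^{-\kappa(a^\top x)^r}\qquad\text{whenever }a^\top x\ge0 .$$

These functions may be nonlinear and non-monotone.

**Definition 1** (Recoverability). *A population $P\in\mathcal L$ is $r$-recoverable along $a$ if, for all $\tilde P\in\mathcal L$ and $w,\tilde w\in\mathcal W_r(a)$, the equality $Q(P,w)=Q(\tilde P,\tilde w)$ implies $P=\tilde P$.*

The competitor $\tilde P$ may have any number of sources, with arbitrary tails.

## Theory

Given $a$, we merge sources with parallel vectors and rescale them. This gives a *representation*

$$X=Y+\sum_{j\in I}A_jS_j,\qquad a^\top Y=0,\qquad a^\top A_j=1,$$

with distinct $A_j$. Here $Y$ collects the sources that do not affect the *score* $T=a^\top X=\sum_{j\in I}S_j$. We call the $S_j$ with $j\in I$ *active*.

A variable has a *Gaussian component* if it is distributed as a nondegenerate Gaussian plus an independent variable. A representation is *reduced* if at most one active source has a Gaussian component. Every linear mixture has a reduced representation.

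### Identifiability for Light Tails

**Theorem 1** (Recovery from a half-space). *For a light-tailed $P\in\mathcal L$, the following are equivalent.*

1. *$P$ is $\infty$-recoverable along $a$.*
2. *Every representation of $P$ has at least two active sources that are unbounded above.*
3. *Some reduced representation of $P$ has at least two such sources.*

Under these conditions, any half-space $a^\top x>t_0$ determines $P$, however small its probability.

A Gaussian population fails the criterion, because regression on $T$ gives a representation with one active source. Its identifiability in Kaltenpoth and Vreeken [2023] therefore depends on restricting the competing models.

For unbounded selection noise, we need two sources whose tails outlast it.

**Theorem 2** (Recovery under sub-Gaussian selection noise). *Let $P\in\mathcal L$ be light-tailed. Suppose that, in some representation, at least two active sources have an upper tail that is not sub-Gaussian, and all remaining active sources are sub-Gaussian. Then $P$ is $2$-recoverable along $a$.*

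Both proofs use an exponential tilt that leaves one source unchanged and pushes the score to infinity. There the selection has no effect, so that source is exposed. A division lemma for holomorphic functions carries this information back to the hidden region.

### Beyond Light Tails

Heavy tails rule out tilting. Instead, they create singularities in the characteristic function that selection cannot remove.

**Theorem 3** (Recovery under heavy tails). *Suppose that, in some representation of $P\in\mathcal L$, every active source has a characteristic function that is real-analytic on $\mathbb R\setminus\{0\}$. Suppose also that at least two active sources satisfy $\mathbb Ee^{sS_j}=\infty$ for all $s>0$. Then $P$ is $1$-recoverable along $a$.*

The analyticity condition holds for Student, stable and Pareto laws, and for every law with $\mathbb Ee^{s|S|}<\infty$ for some $s>0$. It is not imposed on the competitor.

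Between the light and heavy regimes, recovery can fail.

**Proposition 1** (Failure for exponential tails). *Let $X=(S_1+S_3,\,S_2+S_3)$, where $S_j$ has density $\frac12(1+\gamma_j\operatorname{sgn}t)e^{-|t|}$. Let $P$ and $\tilde P$ correspond to $\gamma=(-\frac14,-\frac14,\frac12)$ and $\gamma=(\frac13,\frac13,-\frac15)$. Then $P\ne\tilde P$, but their conditional laws given $X_1+X_2>0$ coincide.*

Both representations are reduced and have three unbounded active sources. The tail assumption in Theorem 1 therefore cannot be dropped.

### Identifying the Selection Mechanism

So far, the two models shared the direction $a$. A support condition identifies it too.

**Theorem 4** (Joint identifiability). *Let $P$ be $r$-recoverable along $a$ and have support $\mathbb R^m$. If $r<\infty$, assume that $P(\|X-x\|<1)\ge\exp(-o(\|x\|^r))$. Let $\epsilon$ have type $r$, and put $Q=P(\cdot\mid a^\top X+\epsilon>0)$.*

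*Then $Q\notin\mathcal L$. Moreover, among all linear mixtures, unit directions and noise laws of type $r$, only $(P,a,\operatorname{law}\epsilon)$ produces $Q$.*

Thus no amount of linear confounding can imitate the selection, and $Q$ determines the fraction of the population that was lost.

**Corollary 1** (Structural models). *In model (1), let every column of $\Gamma$, and the vector $a^\top(\mathrm{Id}-B)^{-1}$, have at least two nonzero entries. The conclusions of Theorem 4 hold in each of the following cases.*

| Type of $\epsilon$ | Each $N_i$ | Each $U_k$ |
|---|---|---|
| $\infty$ | light-tailed, full support, no Gaussian component | light-tailed |
| $2$ | light-tailed, positive density $\ge e^{-o(t^2)}$ | sub-Gaussian, or as $N_i$ |
| $1$ | positive density $\ge e^{-o(\lvert t\rvert)}$, characteristic function analytic off 0 | characteristic function analytic off 0 |

In these cases, every causal quantity identifiable from unbiased data remains identifiable after selection. Examples are $B$ in acyclic non-Gaussian models without confounders [Shimizu et al. 2006] and, under faithfulness, the causal order in such models with confounders [Salehkaleybar et al. 2020].

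## Methods

Identifiability yields a consistent minimum-distance estimator. Let $\Theta$ be a weakly compact set of triples $\theta=(\tilde P,\tilde a,\operatorname{law}\tilde\epsilon)$ with $\tilde P\in\mathcal L$ and $\tilde\epsilon$ of type $r$. Assume that for each triple, $\tilde a^\top\tilde X+\tilde\epsilon$ has no atom at zero and is positive with positive probability. Write $Q_\theta$ for the selected law. Given $n$ independent observations, let $\hat\theta_n\in\Theta$ minimize the Prokhorov distance from $Q_\theta$ to their empirical law.

**Proposition 2** (Consistency). *If the true triple belongs to $\Theta$ and satisfies the assumptions of Theorem 4, then $\hat\theta_n$ converges to it almost surely.*

## Related Work

Graphical criteria decide recoverability from conditional independences [Bareinboim, Tian, and Pearl 2014], but do not extrapolate into a region that is never sampled. Truncated statistics extrapolates through parametric structure [Daskalakis et al. 2018; Lee, Mehrotra, and Zampetakis 2024]. Qiu et al. [2026a] apply such extrapolation to unconfounded treatment effects.

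In causal discovery, Zhang et al. [2016] treat selection on the outcome, and Dai et al. [2025] derive rank constraints for selected linear Gaussian models. Qiu et al. [2026b] identify the graph of an additive noise model under general hard truncation, without hidden confounders. Nanavati, Vreeken, and Kaltenpoth [2026] separate selection from confounding using several environments. We recover the entire confounded population from one environment.

The closest nonparametric precursor is the random truncation model of Lynden-Bell [1971] and Woodroofe [1985]. It has two sources, a known mixing matrix and a sharp threshold. Looking where selection becomes negligible is known in econometrics as identification at infinity [Chamberlain 1986].

Our analysis builds on half-line uniqueness theorems for convolution powers [Ostrovskii and Ulanovskii 1993, Kwaśnicki 2020]. The case $\rho=1$ of Lemma 1 is essentially a finite-order form of Ostrovskii's [1985] extension of Titchmarsh's theorem, and its proof uses the canonical half-plane representation [Govorov 1994]. Lemma 2 adapts the argument behind Marcinkiewicz's theorem [Linnik and Ostrovskii 1977]. Isolating a source by differencing is the Darmois–Skitovich technique [Kagan, Linnik, and Rao 1973].

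## Discussion and Conclusion

Independence of the sources can determine a part of the population that is never observed. Under our tail conditions, two sources entering the score suffice, whatever the graph and the number of confounders.

Three questions remain open. We have not classified which populations with exponential tails are recoverable. Our theorems do not cover Gaussian selection noise when all sources are sub-Gaussian. Finally, Proposition 2 gives neither a convergence rate nor an efficient algorithm, and we report no experiments.

## References

Bareinboim, E.; Tian, J.; and Pearl, J. 2014. Recovering from selection bias in causal and statistical inference. In *AAAI*.

Chamberlain, G. 1986. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*, 32.

Dai, H.; et al. 2025. Latent variable causal discovery under selection bias. arXiv:2512.11219.

Daskalakis, C.; Gouleakis, T.; Tzamos, C.; and Zampetakis, M. 2018. Efficient statistics, in high dimensions, from truncated samples. In *FOCS*.

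Govorov, N. V. 1994. *Riemann's Boundary Problem with Infinite Index*. Birkhäuser.

Kagan, A. M.; Linnik, Yu. V.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

Kaltenpoth, D.; and Vreeken, J. 2023. Identifying selection bias from observational data. In *AAAI*.

Kwaśnicki, M. 2020. Random walks are determined by their trace on the positive half-line. *Ann. H. Lebesgue*, 3.

Lee, J. H.; Mehrotra, A.; and Zampetakis, M. 2024. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. In *FOCS*.

Levin, B. Ya. 1996. *Lectures on Entire Functions*. AMS.

Linnik, Yu. V.; and Ostrovskii, I. V. 1977. *Decomposition of Random Variables and Vectors*. AMS.

Lynden-Bell, D. 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. *MNRAS*, 155.

Nanavati, P.; Vreeken, J.; and Kaltenpoth, D. 2026. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.

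Ostrovskii, I. V. 1985. Generalization of the Titchmarsh convolution theorem and the complex-valued measures uniquely determined by their restrictions to a half-line. *Lecture Notes in Math.*, 1155.

Ostrovskii, I. V.; and Ulanovskii, A. M. 1993. Classes of complex-valued Borel measures that are uniquely determined by their restrictions. *J. Soviet Math.*, 63.

Qiu, Y.; Kovačević, F.; Huang, S.; Spirtes, P.; and Locatello, F. 2026a. Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.

Qiu, Y.; Montagna, F.; Huang, S.; and Locatello, F. 2026b. Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075.

Salehkaleybar, S.; Ghassami, A.; Kiyavash, N.; and Zhang, K. 2020. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21.

Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7.

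Woodroofe, M. 1985. Estimating a distribution function with truncated data. *Ann. Statist.*, 13.

Zhang, K.; Zhang, J.; Huang, B.; Schölkopf, B.; and Glymour, C. 2016. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In *UAI*.

## Appendix

### A. Setup and Classical Tools

Suppose that $Q(P,w)=Q(\tilde P,\tilde w)$ with $w,\tilde w\in\mathcal W_r(a)$. Then $wP=c\tilde w\tilde P$ for some $c>0$, so

$$P-c\tilde P=(1-w)P-c(1-\tilde w)\tilde P. \tag{2}$$

By adding zero sources, we let both representations use the same vectors $(A_j)_{j\in I}$. Tildes refer to $\tilde P$. The index 0 refers to $Y$, whose transforms are constant along $a$.

Let $H_j=\{\xi:A_j^\top\xi=0\}$. Each $\xi$ is uniquely $za+\eta$ with $\eta\in H_j$, and then $z=A_j^\top\xi$.

**Isolation.** Fix $j\in I$. Put $v_0=a$, and for $k\in I\setminus\{j\}$ choose $v_k\in H_k$ with $A_j^\top v_k=1$. Taking one difference, or one distributional derivative, along each of these vectors removes every term of $f_0(\xi)+\sum_kf_k(A_k^\top\xi)$ except the $j$th.

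We use the Phragmén–Lindelöf principle and the following facts [Levin 1996, Linnik and Ostrovskii 1977].

- **Moments.** If the characteristic function of $S$ extends holomorphically to $|z|<R$, then $\mathbb Ee^{s|S|}<\infty$ for $s<R$.
- **Paley–Wiener.** If $\int e^{zt}d\mu(t)$ converges absolutely and has exponential type in a right half-plane, then $\operatorname{supp}\mu$ is bounded above.
- **Titchmarsh.** For nonzero locally finite signed measures with supports bounded above, $\sup\operatorname{supp}(\mu*\nu)=\sup\operatorname{supp}\mu+\sup\operatorname{supp}\nu$.

We also use Carleman's formula. Let $F\not\equiv0$ be holomorphic near $\Re z\ge0$, with $|F(iy)|\le1$. Let $\lambda_F$ have mass $2\Re\zeta$ at each zero $\zeta$ in this half-plane, counted with multiplicity, and density $-\frac1\pi\log|F(iy)|$ on the imaginary axis. Then

$$\int_{1<|\zeta|<R}\Big(\frac1{|\zeta|^2}-\frac1{R^2}\Big)d\lambda_F=\frac2{\pi R}\int_{-\pi/2}^{\pi/2}\log|F(Re^{i\theta})|\cos\theta\,d\theta+O(1).$$

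Suppose $\log|F(z)|\le b|z|^q$ for large $|z|$, with $q\ge1$. Applying the formula at $2R$ and at $R$ gives

$$\int_{1<|\zeta|<R}|\zeta|^{-2}d\lambda_F\le C_q\,bR^{q-1}+O(1), \tag{3}$$

$$\int_{-\pi/2}^{\pi/2}\log^-|F(Re^{i\theta})|\cos\theta\,d\theta=O(R^q). \tag{4}$$

### B. Two Lemmas on Holomorphic Functions

Let $\mathcal F$ be the algebra of functions that, on some right half-plane, are holomorphic, of finite order, real on the real axis, and bounded on each vertical strip. A function has *growth $\rho$* if $\log|F(z)|\le C(1+|z|)^\rho$ on some right half-plane.

**Lemma 1** (Division). *Let $\rho\in\{1,2\}$ and let $f,g\in\mathcal F$ be nonzero. If $h=fg$ has growth $\rho$, then so do $f$ and $g$.*

*Proof.* Translate and rescale so that the half-plane is $\Re z\ge0$ and $0<|f|,|g|\le1$ on its boundary. The measures $\lambda_f,\lambda_g$ are symmetric under conjugation and sum to $\lambda_h$. Hence all three satisfy (3) with $q=\rho$.

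*A representation.* Define the nonnegative kernel

$$k(z,\zeta)=\frac1{2\Re\zeta}\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|,$$

extended by $\Re z/|z-\zeta|^2$ when $\Re\zeta=0$. For $|z|<|\zeta|$,

$$k(z,\zeta)=\Re\sum_{n\ge1}c_n(\zeta)z^n,\qquad c_n(\zeta)=\frac{\zeta^{-n}-(-\bar\zeta)^{-n}}{2n\Re\zeta}.$$

Here $|c_n|\le|\zeta|^{-n-1}$, $c_1=|\zeta|^{-2}$ and $c_2(\bar\zeta)=-c_2(\zeta)$. For $F\in\{f,g,h\}$, put

$$V_F(z)=\int\Big[\frac{k(z,\zeta)+k(z,\bar\zeta)}2-\mathbf 1_{|\zeta|>1}\frac{\Re z}{|\zeta|^2}\Big]d\lambda_F(\zeta).$$

The integrand is $O(|z|^3|\zeta|^{-4})$ when $|\zeta|>\max(1,2|z|)$. Splitting the integral there and using (3) and $k\ge0$, we see that it converges off the zeros of $F$ and that

$$V_F(z)\ge-C|z|^\rho\qquad(|z|\ge1). \tag{5}$$

The function $\Phi_F=\log|F|+V_F$ is harmonic, since the logarithmic singularities cancel. It vanishes on the imaginary axis, by the boundary behavior of the Poisson integral, and it is even in $\Im z$. By reflection,

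$$\Phi_F=\sum_{n\text{ odd}}\alpha_n\Re z^n .$$

Suppose $F$ has growth $q\ge\rho$. By (4) and (5), $\int\Phi_F^-(Re^{i\theta})\cos\theta\,d\theta=O(R^q)$. The same integral of $\Phi_F$ equals $\pi\alpha_1R/2$, so that of $|\Phi_F|$ is $O(R^q)$. Since $|\cos n\theta|\le n\cos\theta$ for odd $n$, we get $\alpha_n=0$ for $n>q$. Thus $\Phi_f$ and $\Phi_g$ are polynomials, and their sum $\Phi_h$ is linear.

*Both polynomials are linear.* Suppose they have degree $n\ge3$. After exchanging $f$ and $g$ if necessary, there is $\beta>0$ with $\Phi_f(x+iy)\sim\beta xy^{n-1}$ as $y\to\infty$, for each $x>0$. Since $f$ is bounded on vertical lines, (5) gives

$$\log|h(z)|=\log|f|+\Phi_h-\Phi_f-V_g\le C_x-\Phi_f(z)+C|z|^2,$$

with $C$ independent of $x=\Re z$. For each large $x$, therefore, $\log|h(x+iy)|\le-\beta xy^2/2$ for all large $y$.

Apply (3) with $q=2$ to a suitable constant multiple of $h(x+\cdot)$. The constant $b$ can be chosen independently of $x$, whereas the left side is at least $\beta xR/(2\pi)-O(1)$. For large $x$ this is a contradiction.

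So $\Phi_f$ and $\Phi_g$ are linear, and (5) proves the claim. ∎

**Lemma 2** (Polynomial factors). *Let $F$ and $G=e^pF$ be entire moment generating functions of finite order, where $p$ is a real polynomial. If $F$ has growth 2, then $\deg p\le2$.*

*Proof.* Suppose $p=\alpha z^n+\alpha'z^{n-1}+\cdots$ with $\alpha\ne0$ and $n\ge3$. The inequality $|G(z)|\le G(\Re z)$ gives

$$\Re p(z)-p(\Re z)\le\log F(\Re z)+\log^-|F(z)|.$$

Put $z=Re^{i\theta}$, divide by $R^n$, and use (4). This yields $\alpha(\cos n\theta-\cos^n\theta)\le0$ for $|\theta|<\pi/2$. Small $\theta$ forces $\alpha>0$. Taking $\theta=2\pi/n$ excludes $n\ge5$, and letting $\theta\to\pi/2$ excludes $n=4$.

Let $n=3$. Since $G$ is bounded on vertical lines, $|F(-x+iy)|\le C_xe^{-(3\alpha x-\alpha')y^2}$. For large $x$, the function $F(z)e^{\alpha(z-x)^3/3}$ is thus bounded on both lines $\Re z=\pm x$. By Phragmén–Lindelöf it is bounded between them, so $|F(iy)|\le C'_xe^{-\alpha xy^2}$. As $x$ is arbitrarily large, this contradicts (3). ∎

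### C. Proofs of Theorems 1 and 2

Let $P$ be light-tailed. We treat two cases together.

- If $r=\infty$, put $\rho=1$ and $J=I$.
- If $r=2$, put $\rho=2$ and let $J$ consist of those $j$ for which $S_j$ or $\tilde S_j$ is not sub-Gaussian.

Write $M(\xi)=M_0(\xi)\prod_jM_j(A_j^\top\xi)$ for the moment generating function, and put $K=\log M$ and $K_j=\log M_j$. Call $S_j$ *wide* if $M_j$ does not have growth $\rho$. For $\rho=1$ this means unbounded above. For $\rho=2$ it means that the upper tail is not sub-Gaussian.

Suppose $P$ has two wide sources. For large $t_1$, we have $w,\tilde w\ge\frac12$ on $\{T>t_1\}$, so $P$ and $\tilde P$ are within constant factors of each other there. This has three consequences:

- Some $\tilde S_j$ is unbounded above.
- Every $\tilde S_j$ has a light upper tail, because their independent sum does.
- $\tilde Y$ is light-tailed, because it is independent of the event $\{\tilde T>t_1\}$.

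In particular, $\tilde M_j$ is defined for $\Re z\ge0$ and lies in $\mathcal F$. The independent summands of $X$ are light-tailed, so each $M_j$ is entire of finite order.

**Lemma 3** (Extreme sources). *Suppose $P$ has two wide sources and $P\ne\tilde P$. Let $A_1$ be a vertex of the convex hull of $\{A_j:j\in J\}$. Then $M_1=e^p\tilde M_1$ for a real polynomial $p$ of degree at most 2, and at least one of $M_1,\tilde M_1$ has growth $\rho$.*

*Proof.* *Step 1: tilting removes selection.* The functions $\gamma_j(x)=K_j(x)-K_j(x-1)$ are nondecreasing, and

$$\gamma(\xi):=K(\xi)-K(\xi-a)=\sum_{j\in I}\gamma_j(A_j^\top\xi).$$

Both $1-w$ and $1-\tilde w$ are at most $Ce^{-a^\top x}$ everywhere. By (2),

$$|M(\xi)-c\tilde M(\xi)|\le C\big(M(\xi-a)+c\tilde M(\xi-a)\big).$$

Consequently,

$$K(\xi)-\tilde K(\xi)\to\log c\qquad\text{whenever }\gamma(\xi),\tilde\gamma(\xi)\to\infty. \tag{6}$$

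*Step 2: a tilt that fixes the first source.* Since $A_1$ is a vertex and all $A_j$ lie in the hyperplane $a^\top x=1$, there is $\xi_0\in H_1$ with $\beta_j:=A_j^\top\xi_0\ge1$ for all $j\in J\setminus\{1\}$.

Both scores are unbounded above, so (6) applies to $xa$ and to $xa+\xi_0$ as $x\to\infty$. Subtracting gives

$$\sum_j\big[K_j(x+\beta_j)-K_j(x)\big]=\sum_j\big[\tilde K_j(x+\beta_j)-\tilde K_j(x)\big]+O(1). \tag{7}$$

Indices outside $J$ occur only when $\rho=2$. Their sources are sub-Gaussian, so their terms in (7), and their $\gamma_j(x)$ and $\tilde\gamma_j(x)$, are $O(1+|x|)$. For $j\in J\setminus\{1\}$ and large $x$, convexity puts the term on the left between $\beta_j\gamma_j(x)$ and $\beta_j\gamma_j(2x)$. The analogous bounds hold on the right.

Some $k\in J\setminus\{1\}$ is wide, so there are $x_n\to\infty$ with $\gamma_k(x_n)/x_n^{\rho-1}\to\infty$. By (7),

$$\max_{j\in J\setminus\{1\}}\tilde\gamma_j(2x_n)/x_n^{\rho-1}\to\infty .$$

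Fix $\zeta$ with $A_1^\top\zeta>1$ and put $\xi_n=3x_n\xi_0+\zeta$. For $j\in J\setminus\{1\}$, eventually $A_j^\top\xi_n\ge2x_n$. In each of $\gamma(\xi_n)$ and $\tilde\gamma(\xi_n)$, the terms from $J$ are therefore bounded below, and the largest outgrows $x_n^{\rho-1}$. The other terms are $O(x_n^{\rho-1})$. Hence (6) applies to $\xi_n$, for every such $\zeta$.

Now isolate the first source by differences in $\zeta$ of step $s>0$. The result does not depend on $n$ and tends to zero. So $\Delta_s^{|I|}(K_1-\tilde K_1)=0$ on $(1,\infty)$ for all $s>0$, and $K_1-\tilde K_1$ is a real polynomial $p$. By continuation, $\tilde M_1=e^{-p}M_1$ on $\Re z\ge0$. By the moment fact, $\tilde M_1$ is an entire moment generating function of finite order.

*Step 3: division.* For $\eta\in H_1$, put

$$\Psi_\eta(z)=M(za+\eta)-c\tilde M(za+\eta)=M_1(z)G(z)-\tilde M_1(z)\tilde G(z),$$

where $G,\tilde G\in\mathcal F$ collect the other factors. For fixed large $x_0$ and all $x\ge x_0$, we have $(1-w)e^{(x-x_0)T}\le e^{C(1+x)^\rho}$, and likewise for $\tilde w$. By (2), $\Psi_\eta$ has growth $\rho$. By uniqueness of Laplace transforms, $\Psi_\eta\not\equiv0$ for some $\eta$.

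At least one of $e^{p},e^{-p}$ lies in $\mathcal F$. This is clear if $\deg p\le1$. Otherwise $\Re p(x+iy)$ is an even polynomial in $y$ whose leading coefficient has a fixed nonzero sign for large $x$. Lemma 1 therefore applies to one of the factorizations

$$\Psi_\eta=M_1\,(G-e^{-p}\tilde G)=\tilde M_1\,(e^pG-\tilde G).$$

So $M_1$ or $\tilde M_1$ has growth $\rho$, and Lemma 2 gives $\deg p\le2$. ∎

**Proof of Theorem 2.** Suppose $P\ne\tilde P$, and choose a vertex as in Lemma 3. Both $M_1$ and $\tilde M_1$ then have growth 2. So $S_1$ is not wide, and by assumption it is sub-Gaussian. Since $\tilde K_1=K_1-p$, so is $\tilde S_1$. This contradicts $1\in J$. ∎

**Proof of Theorem 1.**

*1 implies 2.* Suppose that in some representation every active source except possibly $S_1$ is bounded above. (If there is no active source, add a zero source.) Choose $t_0$ with $P(T>t_0)>0$. Replace the law of $S_1$ by its equal mixture with a point mass at $-u$. For large $u$, the resulting $\tilde P\in\mathcal L$ equals $P/2$ on $\{T>t_0\}$. It differs from $P$ but has the same conditional law there.

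*2 implies 3.* It suffices to construct a reduced representation. Remove from each active source a centered Gaussian component of maximal variance, which exists by Lévy's continuity theorem. The removed terms sum to a Gaussian vector $G$. If $G\ne0$, regression gives $G=b\,(a^\top G)+G_0$ with independent summands, $a^\top b=1$ and $a^\top G_0=0$. Add $G_0$ to $Y$, and add $a^\top G$ to the source with vector $b$, creating it if necessary.

*3 implies 1.* Here (2) says that $P=c\tilde P$ on some half-space $\{T>t_0\}$. Take reduced representations of both laws, with that of $P$ as in condition 3. Among all such pairs with $P\ne\tilde P$, choose one with $|I|$ minimal. Apply Lemma 3 at every vertex.

*Case A: some vertex has $\deg p\le1$.* Then $S_1$ and $\tilde S_1$ agree in law up to a shift, and both are bounded above. Let $\nu$ be the law of $A_1S_1$, and write $P=\nu*P_1$ and $\tilde P=\nu*\tilde P_1$. Both $P_1$ and $\tilde P_1$ have reduced representations on $I\setminus\{1\}$, since a shift can be absorbed into another active source and $\tilde Y$. Moreover, $P_1$ is light-tailed and retains two sources that are unbounded above.

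For $\eta\in H_1$, let $\sigma_\eta$ be the image of $e^{\eta^\top x}(P_1-c\tilde P_1)$ under $x\mapsto a^\top x$. Its Laplace transform lies in $\mathcal F$ and equals $\Psi_\eta/M_1$. By Lemma 1, it is zero or has growth 1. By Paley–Wiener, the support of $\sigma_\eta$ is bounded above.

The convolution of $\sigma_\eta$ with the law of $S_1$ vanishes above $t_0$. By Titchmarsh, $\sigma_\eta$ vanishes above $t_2=t_0-\operatorname{ess\,sup}S_1$, which does not depend on $\eta$. Uniqueness of Laplace transforms gives $P_1=c\tilde P_1$ on $\{T>t_2\}$. Minimality forces $P_1=\tilde P_1$, and so $P=\tilde P$, a contradiction.

*Case B: every vertex has $\deg p=2$.* At each vertex, one of the two sources is bounded above. The moment generating function of the other has an extra factor $e^{\alpha z^2+\alpha'z}$, and convexity of its logarithm forces $\alpha>0$. That source has a Gaussian component.

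There are at least two vertices, and both representations are reduced. Hence each model has an active source with a Gaussian component. For some $v>0$, it follows that $\Psi_\eta=e^{vz^2}g_\eta$ with $g_\eta\in\mathcal F$. Choose $\eta$ with $\Psi_\eta\not\equiv0$. Lemma 1 says that $e^{vz^2}$ has growth 1, a contradiction. ∎

### D. Proof of Theorem 3

Call a continuous function *one-sided* at $\xi^*\in\mathbb R^m$ if it extends continuously to the points $\xi-isa$, for $\xi$ near $\xi^*$ and small $s\ge0$, and the extension is holomorphic for $s>0$ along complex lines parallel to $a$. For functions of one variable, take $a=1$.

Such extensions are unique. One-sidedness is preserved by sums, products, division by nonvanishing one-sided functions, local logarithms, and primitives in one variable. Real-analytic functions are one-sided, as are continuous functions constant along $a$.

**Lemma 4.** *Let $\varphi$ be the characteristic function of $S$. If $z^l\varphi(z)$ is one-sided at 0 for an integer $l\ge0$, then so is $\varphi$, and $\mathbb Ee^{sS}<\infty$ for some $s>0$.*

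*Proof.* Dividing the extension by $z^l$ gives a holomorphic function on a half-disc that is $O(|z|^{-l})$ and has boundary values $\varphi$. It is bounded near 0 by Phragmén–Lindelöf. It is then continuous at 0, because its boundary values are.

The function $\mathbb E[e^{izS};S\le0]$ is always one-sided, so $\mathbb E[e^{izS};S>0]$ is one-sided too. The latter also extends to the upper half-plane. It is thus holomorphic at 0 by Morera's theorem, and the moment fact applies. ∎

Write $\varphi(\xi)=\varphi_0(\xi)\prod_j\varphi_j(A_j^\top\xi)$ for the characteristic function of $P$. By (2), the function $\Psi=\varphi-c\tilde\varphi$ is one-sided everywhere, with an extension of uniform depth. On a small ball $\mathcal B$ around 0, all factors of $\varphi$ and $\tilde\varphi$ are close to 1. There we put

$$D=\log\frac{\tilde\varphi}{\varphi}=D_0(\xi)+\sum_jD_j(A_j^\top\xi),\qquad D_j=\log\frac{\tilde\varphi_j}{\varphi_j}.$$

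*Step 1: each $\tilde\varphi_j$ is one-sided at all small $t\ne0$.* Choose $\xi^*\in\mathcal B$ outside every $H_k$, with $A_j^\top\xi^*=t$. At this point $\varphi$ is one-sided. Hence so are $\tilde\varphi=(\varphi-\Psi)/c$ and $F=\sum_{k\in I}\log\tilde\varphi_k(A_k^\top\xi)$.

Use the coordinates $\xi=za+\eta$ with $\eta\in H_j$, and let $d=|I|-1$. The operator $\prod_{k\in I\setminus\{j\}}\partial_{v_k}$ maps $F$ to $(\log\tilde\varphi_j)^{(d)}(z)$. Integrate this identity against a test function of $\eta$ with small support and integral 1, and move the $\eta$-derivatives onto it. We obtain

$$(\log\tilde\varphi_j)^{(d)}=\sum_{l\le d}u_l^{(l)}$$

near $t$, with every $u_l$ one-sided. Taking $d$ primitives proves the claim. Shrink $\mathcal B$ so that it applies to all nonzero values $A_j^\top\xi$ with $\xi\in\mathcal B$.

*Step 2: a singular source constrains the others.* Let $\mathcal J$ consist of those $j$ for which $\varphi_j$ and $\tilde\varphi_j$ are not both one-sided at 0. By Lemma 4, it contains the two heavy-tailed sources.

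Fix $j\in\mathcal J$, and let $\Omega_j=(H_j\cap\mathcal B)\setminus\bigcup_{k\ne j}H_k$. For $\eta\in\Omega_j$, Step 1 shows that

$$\Lambda(z,\eta)=D_0(\eta)+\sum_{k\ne j}D_k(z+A_k^\top\eta)$$

is one-sided at $(0,\eta)$. Dividing $\Psi$ by the factors of $\varphi$ other than $\varphi_j$ shows that

$$\varphi_j(z)-c\,\tilde\varphi_j(z)e^{\Lambda(z,\eta)} \tag{8}$$

is one-sided there too. Subtract (8) at a fixed $\eta^*\in\Omega_j$. Since $(e^x-e^y)/(x-y)$ is holomorphic and nonzero for small $x,y$, the function $\tilde\varphi_j(z)[\Lambda(z,\eta)-\Lambda(z,\eta^*)]$ is one-sided.

Let $\vartheta\in C_c^\infty(\Omega_j)$ have integral zero, and put $u(z)=\int\Lambda(z,\eta)\vartheta(\eta)\,d\eta$. By compactness of the support, $\tilde\varphi_ju$ is one-sided at 0. In each summand of $\Lambda$, derivatives in $z$ can be moved onto $\vartheta$. So $u$ is smooth and all its derivatives are one-sided.

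Suppose $u^{(l)}(0)\ne0$ for a least $l\ge0$. By Taylor's formula with integral remainder, $u$ is $z^l$ times a nonvanishing one-sided function. Lemma 4 makes $\tilde\varphi_j$ one-sided at 0, and (8) then does the same for $\varphi_j$. This contradicts $j\in\mathcal J$.

Thus $u^{(l)}(0)=0$ for all $l$ and all $\vartheta$. Equivalently, each distribution $\partial_z^l\Lambda(0,\cdot)$ is a single constant $c_l$ on all of $\Omega_j$. Letting $\eta\to0$ gives $c_0=0$. For $l\ge1$,

$$\sum_{k\ne j}D_k^{(l)}(A_k^\top\eta)=c_l .$$

Choose $v\in H_j$ so that the numbers $\beta_k=A_k^\top v$, $k\ne j$, are distinct and nonzero. For $n=1,\dots,d$, differentiate the equation with $l=d+1-n$ exactly $n$ times along $v$. This gives

$$\sum_{k\ne j}\beta_k^n\,D_k^{(d+1)}(A_k^\top\eta)=0 .$$

The Vandermonde matrix is invertible, so every $D_k^{(d+1)}(A_k^\top\eta)$ vanishes on $\Omega_j$. We conclude:

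- (a) For $k\ne j$, the function $D_k$ is a polynomial on each side of 0, near 0.
- (b) $D=0$ on $H_j\cap\mathcal B$.
- (c) Near every point of $\Omega_j$, we have $D(\xi)=d_j(A_j^\top\xi)$, with the same function $d_j(z)=D_j(z)+\sum_{l\le d}c_lz^l/l!$.

*Step 3: the characteristic functions agree on an open set.* As $|\mathcal J|\ge2$, statement (a) covers every $k\in I$. For $k\notin\mathcal J$, the two polynomials coincide, because $D_k$ is one-sided at 0. After shrinking $\mathcal B$, the derivative $\partial_aD$ is therefore a polynomial on each component of $\mathcal B\setminus\bigcup_{j\in\mathcal J}H_j$.

Every component has walls in two different hyperplanes. By (c), its polynomial is a function of each of two non-proportional linear forms, so it is constant. Together with (b), this shows that $D$ vanishes on every segment in $\mathcal B$ that is parallel to $a$ and has both endpoints on these hyperplanes.

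Let $S_1,S_2$ be heavy-tailed sources, and take a small $\eta\in\Omega_1$. The segments parallel to $a$ from $\eta$ and from $-\eta$ to $H_2$ leave $H_1$ on opposite sides. Hence $d_1=0$ near 0, and $\Psi=(1-c)\varphi$ near $\eta$. If $c\ne1$, then $\varphi_1$ is one-sided at 0, contrary to Lemma 4.

So $c=1$, and $\Psi$ vanishes on a nonempty open set $O\subset\mathcal B$. By boundary uniqueness along lines, $\varphi=\tilde\varphi$ on $O+\mathbb Ra$.

*Step 4: they agree everywhere.* Each $\varphi_k$, $k\in I$, has a discrete zero set. The factors $\varphi_0,\tilde\varphi_0$ have no zeros on $O+\mathbb Ra$. Put $R_k=\tilde\varphi_k/\varphi_k$. Given $k$ and $t\in\mathbb R$, choose $\xi\in O+\mathbb Ra$ with $A_k^\top\xi=t$ and $\varphi_l(A_l^\top\xi)\ne0$ for all $l\ne k$.

If $\varphi_k(t)\ne0$, all factors in both models are nonzero at $\xi$. Taking logarithms and isolating the $k$th term shows that $R_k$ is the exponential of a polynomial near $t$. If $\varphi_k(t)=0$, the identity $\varphi=\tilde\varphi$ along $\xi+\mathbb Ra$ expresses $R_k$ as a constant divided by the other ratios. So $R_k$ extends analytically across $t$. Therefore $\tilde\varphi_k=e^{p_k}\varphi_k$ on $\mathbb R$, for a polynomial $p_k$.

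The polynomial $\sum_kp_k(A_k^\top\xi)$ is constant along $a$ on $O$, hence everywhere. It follows that

$$\Psi(\xi)=\chi(\xi)\prod_{k\in I}\varphi_k(A_k^\top\xi),$$

where $\chi$ is continuous and constant along $a$. If $\chi\not\equiv0$, it is nonzero on a relatively open subset of $H_1$. That subset contains a point where all factors with $k\ne1$ are analytic and nonzero. Dividing by them and by $\chi$ makes $\varphi_1$ one-sided at 0, a contradiction. Thus $\Psi=0$ and $P=\tilde P$. ∎

### E. Remaining Proofs

**Proof of Proposition 1.** The source $S_j$ has moment generating function $(1+\gamma_jz)/(1-z^2)$. Expanding both sides verifies

$$3(3+x)(3+y)(5-x-y)-4(4-x)(4-y)(2+x+y)=7(1-x)(1-y)(1-x-y).$$

Dividing by $(1-x^2)(1-y^2)(1-(x+y)^2)$ gives

$$135\,\tilde M(x,y)-128\,M(x,y)=\frac7{(1+x)(1+y)(1+x+y)}.$$

Hence $135\tilde P=128P+7P_-$, where $P_-$ is the law of $X$ when each $-S_j$ is standard exponential. Since $P_-$ is supported in the negative quadrant, $\tilde P=\frac{128}{135}P$ on $\{X_1+X_2>0\}$. ∎

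**Proof of Theorem 4.** Let $(\tilde P,\tilde a,\operatorname{law}\tilde\epsilon)$ also produce $Q$. If $\tilde a\ne a$, choose $v$ with $a^\top v>0>\tilde a^\top v$, and consider the unit ball around $sv$ as $s\to\infty$. For $r<\infty$, its $Q$-probability is at least $e^{-o(s^r)}$ in the true model and at most $Ce^{-\kappa s^r}$ in the competitor. For $r=\infty$, it is eventually positive in the first and zero in the second. So $\tilde a=a$.

Recoverability gives $\tilde P=P$, and hence $w=c\tilde w$ almost everywhere under $P$. Both are monotone, left-continuous functions of $a^\top x$ that tend to 1, and $T$ has full support. Thus $c=1$ and $w=\tilde w$, which identifies the noise law.

If $Q\in\mathcal L$, the same argument with $\tilde P=Q$ and $\tilde w=1$ gives $w=1$. This is impossible, since $w\to0$ as $a^\top x\to-\infty$. ∎

**Proof of Corollary 1.** The vectors of the $N_i$ are the columns of $(\mathrm{Id}-B)^{-1}$. They are linearly independent, at least two are active, and none is parallel to the vector of a confounder.

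In the first row, reducing the representation changes the $N_i$ at most by adding an independent Gaussian to one of them, so Theorem 1 applies. The other two rows satisfy Theorems 2 and 3, whose conditions are preserved when parallel confounders are merged. The support and lower-bound conditions of Theorem 4 hold for $N$ by independence. They pass to $X$ on restricting $U$ to a small ball of positive probability. ∎

**Proof of Proposition 2.** The selection event has a boundary of probability zero at every $\theta\in\Theta$. So $\theta\mapsto Q_\theta$ is weakly continuous, and a minimizer exists. The empirical law converges weakly to $Q$ almost surely. By minimality and the triangle inequality, so does $Q_{\hat\theta_n}$. Every limit point of $\hat\theta_n$ therefore produces $Q$, and equals the true triple by Theorem 4. Compactness gives convergence. ∎
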